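# The Sharp Utility Boundary of Dataset Distillation: Coverage Laws for Every Configuration Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

A distilled dataset of $k$ points should replace the real data under a whole family of training configurations. For contractive training, Luo and Xu (2025) proposed the coverage law $\Theta(\sqrt{\mathcal H/k})$ above an error floor, where $\mathcal H$ is the covering entropy of the family. We show that this rate is not optimal, and we determine the minimax error on every compact metric space of configurations. It has order $k^{-1/2}+\Lambda_k$, where $\Lambda_k$ is a majorizing-measure integral in which $\log k$ is subtracted from the local entropy at every scale. For smooth training the error falls to $k^{-1}+\Lambda_{\Theta(k)}$. The upper bounds use only real examples, have no error floor, and are independent of the dimension, the dataset size and the training time. The lower bounds hold against arbitrary weighted synthetic data. For $M$ unrelated configurations, the size needed for error $\epsilon$ has order $\epsilon^{-2}\log(e+M\epsilon^2)$ in general, and $\epsilon^{-1}+\epsilon^{-2}\log(1+M\epsilon^2)$ under smoothness.

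## 1 Introduction

*Dataset distillation* (Wang et al., 2018) compresses a training set into a few examples, usually by matching gradients (Zhao et al., 2021) or trajectories (Cazenavette et al., 2022). The result is then reused with other optimizers, architectures and augmentations. How large must it be to serve all of them?

Luo and Xu (2025) formalized this question and called its answer the *utility boundary*. Their Theorem 5.1 bounds the worst risk gap over a family $\mathcal A$ by $O(\sqrt{\mathcal H(r)/k})$, where $\mathcal H(r)$ is the logarithm of the $r$-covering number. The bound also contains an error floor, the Rademacher complexity of the gradient class, and a mutual-information penalty. Their Theorem 5.2 asserts a matching lower bound, which does not hold as stated (Remark 4.5). The boundary was therefore undetermined even for finite families. Appendix A reviews related work.

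We determine it through the functional

$$\Lambda_k(\mathcal A)=\inf_{\Pi}\ \sup_{a\in\mathcal A}\int_0^1\min\left\{1,\sqrt{\frac1k\Big(\log\frac1{\Pi(B(a,r))}-\log k\Big)_+}\right\}dr,$$

where $\Pi$ ranges over priors on $\mathcal A$. The subtracted term has a simple cause. A distilled set has about $k$ degrees of freedom, so it can be fitted directly to about $k$ representative configurations. Only the diversity that remains around those representatives has a cost.

Our contributions are as follows.

- *Sharp coverage law.* On every configuration space the minimax error has order $k^{-1/2}+\Lambda_k$. It is attained by $k$ equally weighted real examples.
- *Smooth coverage law.* With smooth dynamics and risk, the minimax error has order $k^{-1}+\Lambda_{\Theta(k)}$. For a fixed number $q\ge2$ of continuous hyperparameters this is $k^{-1/2-1/q}$, a polynomial improvement on the earlier law.
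- *Lower bound for every geometry.* The hard instances are gradient descent on quadratic losses. Their construction rests on a dichotomy for general metric spaces (Lemma D.3), which is the main new argument.
- *Explicit scaling laws.* We evaluate the boundary for finite families and hyperparameter boxes. For finite families we also find the cost of requiring equal weights.

## 2 Preliminaries and Problem Setup

We write $\sigma F=\int F\,d\sigma$ for a signed measure $\sigma$, and $\iota_z$ for a point mass. Balls are closed, and $\|\cdot\|$ is the Euclidean or operator norm. The constants $c,C>0$ are universal unless subscripted, and may change between lines.

**Training.** The real data form an empirical measure $\mu_\tau$ on a space $\mathcal Z$. A distilled dataset $\mu_s\in\mathcal P_k$ is a probability measure on at most $k$ arbitrary points of $\mathcal Z$. It has *equal weights* if it is an average of $k$ point masses, with repetition allowed.

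A configuration $a$ has a preconditioned per-example update $f_a=P_ag_a$ on a convex set $\Theta\subseteq\mathbb R^p$ with nonempty interior. From a common initialization, training on $\mu$ follows

$$\theta^a_{t+1}(\mu)=\mu\,\Phi_a(\theta^a_t(\mu);\cdot),\qquad \Phi_a(\theta;z)=\theta-\eta f_a(\theta;z).$$

For a test risk $R$ and a horizon $T$, put

$$\operatorname{err}_a(\mu_s)=\big|R(\theta_T^a(\mu_s))-R(\theta_T^a(\mu_\tau))\big|.$$

**Assumption 2.1 (Regularity).** Each $\Phi_a(\cdot;z)$ maps $\Theta$ into itself and is $\rho$-Lipschitz, with $0<\rho<1$. Moreover $\|f_a\|\le G$, and $R$ is $L_R$-Lipschitz.

By rescaling $\theta$, $f$ and $R$, we take $G=L_R=1$ and $\eta=1-\rho$. All errors are thus measured in units of $L_R\eta G/(1-\rho)$.

**Assumption 2.2 (Transfer).** The family $(\mathcal A,d)$ is a compact metric space with $d\le1$, and $\|f_a(\theta;z)-f_b(\theta;z)\|\le2d(a,b)$.

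These are the contraction and transfer conditions of Luo and Xu (Assumptions 4.1 and 5.1), with $d=\min\{1,L_{\rm conf}d_{\mathcal A}/(2G)\}$ in their notation. They impose transfer on the real set and a given distilled set. We construct the distilled set, so we impose it on all candidates, which amounts to imposing it per example. For a finite family with the *discrete metric* ($d(a,b)=1$ for $a\ne b$), Assumption 2.2 is automatic.

The next condition is used only for the smooth law. Derivatives are taken in $\theta$.

**Assumption 2.3 (Smoothness).** For some $\beta\ge1$, the gradient $\nabla R$ is $\beta$-Lipschitz, and
$$\|D\Phi_a(\theta;z)-D\Phi_b(\theta';z)\|\le\beta\big(\|\theta-\theta'\|+d(a,b)\big).$$

**Utility boundary.** Fix $(\mathcal A,d)$, $\rho$ and $\beta$. An *instance* specifies everything else, including $p$, $T$ and the data. Define

$$\mathcal E_k(\mathcal A)=\sup_{\text{instances}}\ \inf_{\mu_s\in\mathcal P_k}\ \sup_{a\in\mathcal A}\operatorname{err}_a(\mu_s),$$

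where the instances satisfy Assumptions 2.1 and 2.2. Define $\mathcal E_k^{\rm sm}$ by also requiring Assumption 2.3.

## 3 A Diversity–Alignment–Stability Analysis

**Diversity.** For real $k>0$ let $\psi_k(u)=\min\{1,\sqrt{\log_+(1/u)/k}\}$, with $\psi_k(0)=1$.

**Definition 3.1 (Coverage functional).** For a measure $\pi$ on $\mathcal A$ and $m>0$, set

$$I_k(\pi,a)=\int_0^1\psi_k\big(\pi(B(a,r))\big)\,dr,\qquad \Lambda_{k,m}=\inf_{\pi(\mathcal A)\le m}\ \sup_a I_k(\pi,a),\qquad \Lambda_k=\Lambda_{k,k}.$$

The function $\psi_k$ is continuous and nonincreasing, and $\psi_k(uv)\le\psi_k(u)+\psi_k(v)$. The quantity $\Lambda_{k,m}\le1$ is nonincreasing in both indices. Rescaling $\pi$ gives

$$\Lambda_{k,m}\le\Lambda_{k,m'}+\sqrt{\log(m'/m)/k}\qquad(m\le m').\tag{1}$$

**Alignment.** A *feature family* consists of maps $\Psi_a$ from $\mathcal Z$ to a Euclidean space of any dimension, with $\|\Psi_a(z)\|\le1$ and $\|\Psi_a(z)-\Psi_b(z)\|\le d(a,b)$. We denote its first coordinate by $\phi_a$. Throughout, $\sigma=\mu_s-\mu_\tau$.

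**Theorem 3.2 (Sparse matching).** Let $\mathcal A$ be finite and $1\le m\le k$. For every feature family there is an equally weighted $\mu_s\in\mathcal P_k$, supported on the real data, with

$$\max_a\|\sigma\Psi_a\|\le C\big(k^{-1/2}+\Lambda_{k,m}\big),\qquad \max_a|\sigma\phi_a|\le C\Big(\frac{\sqrt m}k+\Lambda_{k,m}\Big).$$

If $m\le k/32$ and unequal weights are allowed, the same holds without the term $\sqrt m/k$.

**Theorem 3.3 (Converse).** Let $\mathcal A$ be finite. There are $1$-Lipschitz functions $h_1,\dots,h_{2k}:\mathcal A\to[-1,1]$ such that every $w\in\mathbb R^{2k}$ with at most $k$ nonzero entries satisfies

$$\max_a\Big|\sum_{i=1}^{2k}\Big(\frac1{2k}-w_i\Big)h_i(a)\Big|\ge c\,\Lambda_{k,1280k}.$$

**Stability.** Matching suitable features along the real trajectories controls the outcome of training. No matching over the whole parameter space is needed.

**Proposition 3.4 (From features to risk).** Under Assumptions 2.1 and 2.2, there is a feature family such that, for all $\mu_s$ and $a$,

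$$\operatorname{err}_a(\mu_s)\le\frac6{1-\rho}\|\sigma\Psi_a\|.$$

For the discrete metric the factor can be replaced by $2$. If Assumption 2.3 also holds, there is a feature family such that, for all $\mu_s$ and $a$,

$$\operatorname{err}_a(\mu_s)\le C_{\rho,\beta}\big(|\sigma\phi_a|+\|\sigma\Psi_a\|^2\big).$$

These three results are proved in Appendices C, D and E.

## 4 Coverage-Aware Bounds: The Minimax Risk Across Configurations

**Theorem 4.1 (Uniform upper bound).** Every instance admits an equally weighted $\mu_s\in\mathcal P_k$, supported on the real data, with

$$\sup_a\operatorname{err}_a(\mu_s)\le\frac C{1-\rho}\big(k^{-1/2}+\Lambda_k\big).$$

For the discrete metric the factor $1/(1-\rho)$ can be omitted. Every smooth instance admits $\mu_s\in\mathcal P_k$, supported on the real data, with

$$\sup_a\operatorname{err}_a(\mu_s)\le C_{\rho,\beta}\big(k^{-1}+\Lambda_{k/32}\big).$$

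Neither bound can be improved on any configuration space, even with synthetic points.

**Theorem 4.2 (Lower bound).** For every $(\mathcal A,d)$, $\rho$, $\beta$ and $k\ge1$,

$$\mathcal E_k(\mathcal A)\ge c\big(k^{-1/2}+\Lambda_k\big),\qquad \mathcal E_k^{\rm sm}(\mathcal A)\ge c\big(k^{-1}+\Lambda_{1280k}\big).$$

Both theorems are proved in Appendix F. Together they give the main result.

**Corollary 4.3 (Sharp coverage laws).** For every compact configuration space and every $k\ge1$,

$$\mathcal E_k(\mathcal A)\asymp_\rho\frac1{\sqrt k}+\Lambda_k,\qquad\quad \frac1k+\Lambda_{1280k}\ \lesssim\ \mathcal E^{\rm sm}_k(\mathcal A)\ \lesssim_{\rho,\beta}\ \frac1k+\Lambda_{k/32}.$$

**Remark 4.4 (The earlier upper bound).** (i) Spreading mass $k$ uniformly over an $r$-net gives
$$\Lambda_k\le r+\sqrt{(\mathcal H(r)-\log k)_+/k}\qquad\text{for every }r.$$
Luo and Xu absorb the $O(r)$ term into their floor. Even this single-scale consequence improves their entropy term. It also removes their intrinsic error $\sup_a\Delta_a^\star$, the Rademacher and mutual-information terms, and the terms in the real and test sample sizes.

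(ii) Their prior-averaged bound needs no entropy at all. By Eq. (6), $k$ independent draws from $\mu_\tau$ satisfy $\mathbb E\operatorname{err}_a\le k^{-1/2}$ for each $a$, and hence under every prior.

**Remark 4.5 (The earlier lower bound).** Theorem 5.2 of Luo and Xu claims error $\Omega(\sqrt{\log M/k})$ for every identifiable, well-separated family of $M$ configurations. The data-independent updates $f_a=\theta-e_a/4$, on the ball of radius $1/4$ in $\mathbb R^M$, form such a family and have zero error. The gap is in their Step D.4.4, which uses an upper tail bound as a necessary condition. The claim also fails as a worst-case statement, since for $M=k$ Theorem 4.1 gives $O(k^{-1/2})$ on every instance.

## 5 Scaling Laws for Concrete Families

Implied constants in this section depend only on $\rho$ and $\beta$. Proofs are in Appendix F.

**Corollary 5.1 (Finite families).** For $M$ configurations with the discrete metric,

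$$\mathcal E_k\asymp\min\Big\{1,\sqrt{\log(e+M/k)/k}\Big\}.$$

For smooth instances and equally weighted distilled sets, the minimax error has order

$$\min\Big\{1,\sqrt{\log(1+M/k)/k}\Big\}.$$

With weights allowed, the least size that guarantees error $\epsilon\le c$ has order

$$\frac{\log(e+M\epsilon^2)}{\epsilon^2}\ \text{ in general},\qquad \frac1\epsilon+\frac{\log(1+M\epsilon^2)}{\epsilon^2}\ \text{ for smooth instances}.$$

**Corollary 5.2 (Hyperparameter boxes).** Let $\mathcal A=[0,1]^q$ with the supremum metric, and put $b_k=k^{-1/q}\min\{1,\sqrt{q/k}\}$. Uniformly in $q$ and $k$,
$$\mathcal E_k\asymp k^{-1/2}+b_k,\qquad \mathcal E_k^{\rm sm}\asymp k^{-1}+b_k.$$

**Remark 5.3.** For $2\le M\le\epsilon^{-2}$, the earlier law prescribes $\epsilon^{-2}\log M$ examples. The optimal sizes in this range are as follows.

| Instances | Equal weights | Free weights |
|---|---|---|
| General | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
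| Smooth | $\sqrt M/\epsilon$ | $M+1/\epsilon$ |

The table also holds for $M=1$. Thus the single-configuration scaling law improves from $k^{-1/2}$ to $k^{-1}$ under smoothness, in every dimension.

## 6 Conclusion and Limitations

One functional of the configuration geometry determines the utility boundary of contractive training. The regularity of the learner decides whether the remaining error is $k^{-1/2}$ or $k^{-1}$.

**Limitations.** The laws are minimax, and a particular dataset or a low-dimensional model may be easier to distill. Contraction remains a strong assumption for deep networks. We have not optimized the dependence on $\rho$ and $\beta$. The smooth law with equal weights is settled only for the discrete metric. The construction uses real-data trajectories on a net of configurations, which can be expensive to compute.

## A Related Work

**Distillation and selection.** The model and the contraction recursion come from Luo and Xu (2025). Maalouf et al. (2023) and Kinoshita et al. (2026) analyze distillation for specific models. Inane et al. (2026) control subset training by the gradient discrepancy along the full-data trajectory, for Langevin dynamics. Our Eq. (6) uses the same principle. Raj et al. (2020) use influence functions to improve on random subsampling for one learner. Our $\phi_a$ is the influence function of unrolled training.

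**Discrepancy and sparse approximation.** Replacing $\log M$ by $\log(M/k)$ goes back to Spencer (1985). Reis and Rothvoss (2022) obtain the corresponding upper bound for $M$ scalar linear queries, which is the scalar linear case of Corollary 5.1. Repeated coloring is a standard way to build coresets (see Karnin and Liberty, 2019). Mendelson (2011) combined partial coloring with a shifted chaining functional. Gains of the form $k^{-1/2-1/q}$ are familiar from Makovoz (1996). Our upper bound builds on these ideas and carries them through nonlinear training.

**Majorizing measures.** Without the shift and the truncation, $\sqrt k\,\Lambda_k$ is the Fernique–Talagrand functional (Talagrand, 1987). Lemma D.2 follows the route to Talagrand's theorem in Mendel and Naor (2013). That route includes a fixed-point choice of measure, which they credit to Bednorz and Ball. Lemma D.1 uses the sign-counting idea of Wendel (1962).

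**Relation to this paper.** We know of no earlier two-sided characterization, on every metric space, of the error of optimally chosen $k$-point sets. This applies even to the linear problem of Theorems 3.2 and 3.3.

## B Technical Tools

We use the following published results, along with textbook concentration, extension and fixed-point theorems. Let $\gamma_s$ denote the standard Gaussian measure on $\mathbb R^s$.

**Partial coloring** (Reis and Rothvoss, 2023, Theorem 6 of the arXiv version). Let $K\subseteq\mathbb R^s$ be symmetric and convex with $\gamma_s(K)\ge e^{-3s}$. Let $H$ be a subspace of dimension at least $3s/4$, and let $y\in[-1,1]^s$. Then some $x\in CK\cap H$ has $x+y\in[-1,1]^s$, with at least $s/2$ coordinates of $x+y$ equal to $\pm1$.

**Gaussian correlation** (Royen, 2014). Closed symmetric convex sets satisfy $\gamma_s(K\cap K')\ge\gamma_s(K)\gamma_s(K')$.

**Ultrametric skeletons** (Mendel and Naor, 2013, Theorem 1.1). There is a universal $D\ge1$ with the following property. For every probability $\pi$ on a finite metric space, there are a subset $S$, an ultrametric $d_u$ on $S$ with $d_u\le d\le Dd_u$, and a probability $\nu$ on $S$, such that $\nu(B(a,r))\le\pi(B(a,Dr))^{1/2}$ for all $a$ and $r$.

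**Moment comparison** (Latała and Oleszkiewicz, 1994). Any norm $Z$ of a Rademacher sum of vectors satisfies $\mathbb EZ^2\le2(\mathbb EZ)^2$. The Paley–Zygmund inequality then gives $\Pr(Z\ge\mathbb EZ/2)\ge1/8$.

In Appendices B to D, $\mathcal A$ is finite, and we abbreviate $\psi=\psi_k$ and $I=I_k$.

**Lemma B.1 (Vitali selection).** Given radii $s(a)\ge0$, there is a set $X\subseteq\mathcal A$ such that the balls $B(x,s(x))$, $x\in X$, are disjoint and $d(a,X)\le2s(a)$ for all $a$.

*Proof.* Scan the points in order of increasing radius. Keep a point if its ball misses all balls already kept. A rejected ball meets a kept ball of no larger radius. ∎

**Lemma B.2 (Averages of signs).** Let $W,W_1,W_2,\dots$ be independent averages of $k$ independent uniform signs. For $0<u\le1$ and $N\ge1$,

$$\Pr\big(W\ge\psi(u)/5\big)\ge u/21,\qquad \mathbb E\max_{l\le N}W_l\ge c\,\psi(1/N).$$

*Proof.* By Paley–Zygmund and symmetry, a sum of $n$ signs is at least $\sqrt n/2$ with probability at least $3/32>e^{-3}$. Split the $k$ signs into $q\le k$ groups, each of size at least $k/(2q)$. This gives $\Pr(W\ge\sqrt{q/(8k)})\ge e^{-3q}$. The first claim follows with $q=\min\{k,1+\lfloor\frac13\log(1/u)\rfloor\}$.

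The second claim is trivial for $N=1$. For $N\ge2$ let $W^*=\max_lW_l$. For $x\ge0$,
$$\Pr(W^*<-x)=\Pr(W>x)^N\le\tfrac12\Pr(W^*>x).$$
Hence $\mathbb EW^*\ge\frac12\mathbb E(W^*)_+\ge\frac1{10}(1-e^{-1/21})\psi(1/N)$. ∎

## C Proof of the Sparse Matching Theorem (Theorem 3.2)

For $k<8$ the claim is trivial, because both left-hand sides are at most $2$. Assume $k\ge8$ and write $\Lambda=\Lambda_{k,m}$.

**Step C.1 Chains.** Take an optimal $\pi$ of mass $m$, and let $j_*$ be the largest integer with $9^{j_*}\le k$. For $0\le j\le j_*$ put
$$r_j(a)=\min\{r\ge0:\pi(B(a,r))\ge e^{-9^j}\}\le1.$$
If $r<r_j(a)$, then $\sqrt k\,\psi(\pi(B(a,r)))\ge3^j$. Summing the geometric series at each $r$ and integrating gives $\sum_j3^jr_j(a)\le\frac32\sqrt k\,\Lambda$.

Lemma B.1 yields sets $\mathcal N_j$ with $|\mathcal N_j|\le me^{9^j}$ and $d(a,\mathcal N_j)\le2r_j(a)$. For $j\ge1$, give each $b\in\mathcal N_j$ a parent $b^-$, a nearest point of $\mathcal N_{j-1}$. For $a\in\mathcal A$, let $a_{j_*}$ be a nearest point of $\mathcal N_{j_*}$, and let $a_{j-1}$ be the parent of $a_j$.

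The distances $d_j=d(a,a_j)$ satisfy $d_{j_*}\le2r_{j_*}(a)$ and $d_{j-1}\le2d_j+2r_{j-1}(a)$. So $\Sigma=\sum_j3^jd_j$ satisfies $\Sigma\le\frac23\Sigma+3\sqrt k\,\Lambda$, that is, $\Sigma\le9\sqrt k\,\Lambda$. Since $3^{j_*+1}>\sqrt k$,

$$d(a,a_{j_*})\le27\Lambda,\qquad \sum_{j=1}^{j_*}3^jd(a_j,a_{j-1})\le36\sqrt k\,\Lambda.\tag{2}$$

Set $V_{0,b}=\Psi_b$ for $b\in\mathcal N_0$. For $j\ge1$ and $b\in\mathcal N_j$, set $V_{j,b}=(\Psi_b-\Psi_{b^-})/d(b,b^-)$, with $0/0=0$. All these maps have norm at most $1$. Define a seminorm on signed measures by
$$\|\chi\|_*=\max_{j,b}3^{-j}\|\chi V_{j,b}\|.$$
The measure $\sigma$ has total variation at most $2$, so Eq. (2) gives

$$\|\sigma(\Psi_a-\Psi_{a_0})\|\le C\Lambda\big(1+\sqrt k\,\|\sigma\|_*\big).\tag{3}$$

It therefore suffices to achieve $\|\sigma\|_*\le C/\sqrt k$ together with $\max_{b\in\mathcal N_0}|\sigma\phi_b|\le C\sqrt m/k$. In the weighted case we make this maximum zero.

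**Step C.2 One coloring.** Take $s\ge4$ points $z_i$, coefficients $\alpha_i\in[0,1]$ and $y\in[-1,1]^s$. Put $\chi_x=\sum_ix_i\alpha_i\iota_{z_i}$, $\ell=\log(e+m/s)$ and $g(s)=\sqrt{s\ell}$. We claim that some $x$ has the following properties:

1. $x+y\in[-1,1]^s$, and at least $s/2$ of its coordinates are $\pm1$.
2. $\chi_x$ has total mass zero, and $\|\chi_x\|_*\le Cg(s)$.
3. If $s\ge16m$, then $\chi_x\phi_b=0$ for all $b\in\mathcal N_0$.

Each seminorm $x\mapsto\|\chi_xV_{j,b}\|$ is $\sqrt s$-Lipschitz and has Gaussian mean at most $\sqrt s$. By Gaussian concentration, it exceeds $3^{j+1}g(s)$ with probability at most $q_j=e^{-2\cdot9^j\ell}\le e^{-2}$. Using $2\cdot9^j\ell\ge2\cdot9^j+\ell-1$ and $me^{-\ell}\le s$, we get

$$\sum_j|\mathcal N_j|q_j\le es\sum_{j\ge0}e^{-9^j}\le\tfrac32s.$$

Since $1-q_j\ge e^{-2q_j}$, Gaussian correlation shows that $K=\{x:\|\chi_x\|_*\le3g(s)\}$ has measure at least $e^{-3s}$.

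If $s<16m$, there is one linear constraint. Otherwise there are at most $1+em\le4m$. In both cases there are at most $s/4$, so partial coloring proves the claim.

**Step C.3 Reducing the support.** Start from $\mu_\tau$. Suppose the current measure has $N>k$ atoms with weights $w_i$. The number $s$ of atoms with $w_i\le2/N$ is at least $N/2$. Apply Step C.2 to these atoms, with $\alpha_i=Nw_i/2$ and $y=0$. After replacing $x$ by $-x$ if necessary, at least $s/4$ coordinates equal $-1$.

Add $(2/N)\chi_x$ to the measure. The affected weights become $w_i(1+x_i)\ge0$, the total mass stays $1$, and at most $7N/8$ atoms remain. Since $m/s\le2$, the change has seminorm at most $C/\sqrt N$.

Repeat until at most $k$ atoms remain. The values of $N$ decrease geometrically and exceed $k$, so the total change has seminorm at most $C/\sqrt k$.

If $m\le k/32$, every round has $s\ge16m$. The means of $\phi_b$, $b\in\mathcal N_0$, are then unchanged, which proves the weighted statement. If $m>k/32$, these means change by at most $C/\sqrt k\le C\sqrt m/k$.

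**Step C.4 Equalizing the weights.** Write $kw_i=n_i+(1+y_i)/2$, with fixed integers $n_i\ge0$ and $y_i\in[-1,1]$. Call $i$ *live* if $|y_i|<1$. While $s\ge4$ indices are live, apply Step C.2 to them with $\alpha_i=1$, and add $\chi_x/(2k)$. This replaces $y$ by $x+y$ and at least halves $s$.

The function $g$ is increasing, and $g(2^{-l}s)\le2^{-l/2}\sqrt{1+l}\,g(s)$. Hence the rounds with at most $s_0$ live indices contribute at most $Cg(s_0)/k$ to the seminorm. Taking $s_0=k$ bounds the whole change by $C/\sqrt k$. Taking $s_0=16m$ and using property 3 bounds the change in each mean of $\phi_b$, $b\in\mathcal N_0$, by $C\sqrt m/k$.

At most three live indices remain, and their fractional parts have an integer sum. Round them while preserving that sum, at a cost of at most $3/k$ in total variation. All weights are now multiples of $1/k$, and Eq. (3) completes the proof. ∎

## D Proof of the Converse (Theorem 3.3)

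For $\lambda>0$, a *$\lambda$-block* on $U\subseteq\mathcal A$ is a random $1$-Lipschitz function $h:\mathcal A\to[-1,1]$ that vanishes outside $U$, has the same law as $-h$, and whose independent copies satisfy

$$\Pr\Big(\max_a\Big|\frac1k\sum_{i=1}^kh_i(a)\Big|\ge\lambda\Big)\ge\frac18.$$

We will use twice that a sum of $1$-Lipschitz functions with disjoint supports is $2$-Lipschitz.

**Lemma D.1 (Many blocks defeat every reweighting).** Suppose $256k$ disjoint sets each carry a $\lambda$-block. Then the conclusion of Theorem 3.3 holds with right-hand side $\lambda/4$.

*Proof.* Draw independent copies $h_{l,i}$ of block $l$ for $i\le2k$, and set $h_i=\frac12\sum_lh_{l,i}$.

Fix $Q\subset\{1,\dots,2k\}$ of size $k$. Call $l$ *good* if there are a point $a_l$ and a sign $s_l$ with
$$s_l\sum_{i\notin Q}h_{l,i}(a_l)\ge k\lambda.$$
By Hoeffding's inequality, fewer than $16k$ blocks are good with probability at most $e^{-2k}$.

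Condition on the copies with $i\notin Q$, and choose $16k$ good blocks together with their $a_l$ and $s_l$. The vectors $v_l=s_l(h_{l,i}(a_l))_{i\in Q}$ are conditionally independent and symmetric. Any $16k$ linear forms on $\mathbb R^k$ realize at most $\sum_{j\le k}\binom{16k}j\le(16e)^k$ strict sign patterns. By symmetry, the probability that some $w'$ has $\langle w',v_l\rangle>0$ for all chosen $l$ is at most $(16e)^k2^{-16k}$.

There are at most $4^k$ sets $Q$, and $(4e^{-2})^k+(64e\,2^{-16})^k<1$. So some realization avoids both failures for every $Q$.

Now let $w$ be supported in $Q$, and put $w'=(w_i-\frac1{2k})_{i\in Q}$. Pick a good $l$ with $\langle w',v_l\rangle\le0$. The other blocks vanish at $a_l$, so

$$s_l\sum_i\Big(\frac1{2k}-w_i\Big)h_i(a_l)\ge\frac12\Big(\frac\lambda2-\langle w',v_l\rangle\Big)\ge\frac\lambda4.\qquad∎$$

For nonempty $A\subseteq\mathcal A$, define the unshifted local complexity
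$$L(A)=\min_{\pi(\mathcal A)=1}\ \max_{a\in A}I(\pi,a).$$
It is monotone in $A$. Taking $\pi=\iota_x$ shows that $L(B(x,r))\le r$.

**Lemma D.2 (A complex ball carries a block).** Let $r\le1$ and $A=B(x,r)$, with $L(A)>0$. Then $B(x,2r)$ carries a $cL(A)$-block.

*Proof.*

**Step D.2.1 A measure that is spread out everywhere.** The map $\pi\mapsto I(\pi,a)$ is continuous. Send each probability $\pi$ on $A$ to the set of probabilities supported on the maximizers of $I(\pi,\cdot)$ over $A$. Kakutani's theorem gives a fixed point $\pi$. It satisfies $I(\pi,a)\ge L(A)$ throughout its support.

Apply the skeleton theorem on that support to get $S$, $d_u$ and $\nu$. Let $r_j=2^{1-j}r$, and let $P_j(a)$ be the $d_u$-ball in $S$ of radius $r_j$ around $a$. These cells form nested partitions. We have $P_0(a)=S$, and all cells are singletons from some level $j_*$ on.

Since $P_j(a)\subseteq B(a,Dr_j)$, we have $\pi(B(a,D^2r_j))\ge\nu(P_j(a))^2$. Also $\pi(B(a,r_0))=1$. Splitting the integral at the points $D^2r_j$ gives

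$$L(A)\le2D^2\sum_{j\ge1}r_j\,\psi\big(\nu(P_j(a))\big)\qquad(a\in S).\tag{4}$$

**Step D.2.2 Pruning.** Each cell $P$ has, for some $N\ge1$, at least $N$ children of mass at least $\nu(P)/(2N^2)$. Otherwise the sorted masses of its children would sum to less than $\nu(P)$. Starting at the root, keep $N$ such children of each kept cell.

Consider a kept branch with branching numbers $N_1,N_2,\dots$, where $N_j=1$ for $j>j_*$. Its cell at level $j$ has mass at least $\prod_{i\le j}(2N_i^2)^{-1}$. Apply $\psi(uv)\le\psi(u)+\psi(v)$ in Eq. (4) and exchange the sums. Every kept branch then satisfies

$$L(A)\le C\Big(\frac r{\sqrt k}+\sum_{j=1}^{j_*}r_j\psi(1/N_j)\Big).\tag{5}$$

**Step D.2.3 The random function.** Attach an independent sign $\xi_{j,P}$ to each cell at each level, and set
$$h(a)=\frac14\sum_{j=0}^{j_*}r_j\,\xi_{j,P_j(a)}\qquad(a\in S).$$
Then $|h|\le r$. If $a$ and $b$ first separate at level $j$, then $|h(a)-h(b)|\le r_j<d(a,b)$.

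Set $h=0$ outside $B(x,2r)$. Those points are at distance more than $r$ from $S$, so $h$ is still $1$-Lipschitz. Extend it to $\mathcal A$ by McShane's theorem, clip it to $[-1,1]$, and multiply by an independent sign. The result is symmetric, and its law on $S$ is unchanged.

**Step D.2.4 Its maximum.** On $S$, the average of $k$ copies is distributed as $\frac14\sum_jr_jW_{j,P_j(a)}$, with independent variables as in Lemma B.2. Let $Z$ be the maximum over $S$ of its absolute value.

Descend the kept tree, always choosing the child with the largest $W$. The root term has mean zero, and each level is independent of the earlier ones. So Lemma B.2 gives $\mathbb EZ\ge c\,\mathbb E\sum_jr_j\psi(1/N_j)$ along the random branch.

Jensen's inequality, conditional on the root variable, also gives $\mathbb EZ\ge\frac14r_0\mathbb E|W|\ge cr/\sqrt k$. By Eq. (5), $\mathbb EZ\ge cL(A)$. Since $Z$ is a norm of a Rademacher sum, moment comparison finishes the proof. ∎

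**Lemma D.3 (Dichotomy).** For every $\lambda>0$, either $\Lambda_{k,1280k}\le7\lambda$, or $256k$ disjoint sets each carry a $c\lambda$-block.

*Proof.* If $L(\mathcal A)\le\lambda$, the first alternative holds. Otherwise define the *critical radius*
$$r(a)=\min\{r:L(B(a,r))>\lambda\}\in(\lambda,1].$$
It is $1$-Lipschitz, because $B(a,r)\subseteq B(b,r+d(a,b))$.

**Step D.3.1 Above the critical radius.** Lemma B.1 with radii $2r(a)$ gives a set $Y$ with disjoint balls $B(y,2r(y))$ and $d(a,Y)\le4r(a)$. If $|Y|\ge256k$, Lemma D.2 gives the second alternative. Assume from now on that $|Y|<256k$.

**Step D.3.2 At the critical radius.** Lemma B.1 with radii $r(a)/8$ gives a set $X$. The bumps $b_x=(r(x)/8-d(\cdot,x))_+$, $x\in X$, have disjoint supports. Put
$$p_x=\exp\big(-k\lambda^2/r(x)^2\big),\qquad\text{so that }\psi(p_x)=\lambda/r(x).$$

Suppose $\sum_xp_x\ge1024k$. Since $p_x\le1$, we can greedily form $256k$ disjoint groups in $X$, each with $3\le\sum p_x<4$. For each group let $h=\frac12\sum_x\xi_xb_x$, with independent signs $\xi_x$.

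The average of $k$ copies of $h$ equals $r(x)W_x/16$ at $x$. By Lemma B.2 it is at least $\lambda/80$ with probability at least $p_x/21$, independently over $x$. As $1-e^{-1/7}>1/8$, each group gives a $(\lambda/80)$-block, and the second alternative holds. Assume from now on that $\sum_xp_x<1024k$.

**Step D.3.3 Below the critical radius.** For $x\in X$, choose a probability $\pi_x$ with $I(\pi_x,a)\le\lambda$ for all $a\in B(x,r(x)/3)$. It exists by the definition of $r(x)$. The measure

$$\pi=\sum_{y\in Y}\iota_y+\sum_{x\in X}p_x\pi_x$$

has mass at most $1280k$.

Fix $a$, and pick $x\in X$ with $d(a,x)\le r(a)/4$. Then $r(x)\ge\frac34r(a)$, and hence $a\in B(x,r(x)/3)$. Balls around $a$ of radius at least $4r(a)$ contain a point of $Y$, so they contribute nothing to $I(\pi,a)$. For smaller radii use $\pi\ge p_x\pi_x$. This gives

$$I(\pi,a)\le4r(a)\psi(p_x)+I(\pi_x,a)\le\tfrac{16}3\lambda+\lambda\le7\lambda.\qquad∎$$

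*Proof of Theorem 3.3.* There is nothing to prove if $\Lambda_{k,1280k}=0$. Otherwise apply Lemma D.3 with $\lambda=\Lambda_{k,1280k}/8$, and then Lemma D.1. ∎

## E Proofs for the Training Dynamics (Proposition 3.4)

Write $\theta_t^a=\theta_t^a(\mu_\tau)$, $F_t^a(z)=f_a(\theta_t^a;z)$ and $\delta_t=\theta_t^a(\mu_s)-\theta_t^a$. We drop $a$ when it is fixed. Time indices in sums and tuples run over $0\le t<T$.

**Step E.1 Transfer.** Contraction and Assumption 2.2 give, by induction,
$$\|\theta_t^a(\mu)-\theta_t^b(\mu)\|\le2d(a,b)\qquad\text{for every }\mu.$$
Each $f_a(\cdot;z)$ is $(2/\eta)$-Lipschitz. Therefore $\|F_t^a-F_t^b\|\le(6/\eta)\,d(a,b)$.

**Step E.2 The general case.** We have
$$\delta_{t+1}=\mu_s\big[\Phi(\theta_t+\delta_t;\cdot)-\Phi(\theta_t;\cdot)\big]-\eta\,\sigma F_t.$$
Since $\rho+\eta=1$, contraction and convexity give $\|\delta_{t+1}\|^2\le\rho\|\delta_t\|^2+\eta\|\sigma F_t\|^2$. Unrolling yields

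$$\operatorname{err}_a(\mu_s)\le\|\delta_T\|\le\|\sigma X_a\|,\qquad X_a=\big(\sqrt{\eta\rho^{T-1-t}}\,F_t^a\big)_t,\qquad\|X_a\|\le1.\tag{6}$$

Take $\Psi_a=\eta X_a/6$. For the discrete metric take $\Psi_a=X_a/2$.

**Step E.3 Linearization.** Now let Assumption 2.3 hold. Put $J_t(z)=D\Phi(\theta_t;z)$, so that $\|J_t\|\le\rho$. Define
$$v_T=\nabla R(\theta_T),\qquad v_t=(\mu_\tau J_t)^\top v_{t+1},\qquad \varphi_a=-\eta\sum_t\langle v_{t+1},F_t\rangle.$$
Then $\|v_t\|\le\rho^{T-t}$. Taylor's theorem gives
$$\delta_{t+1}=(\mu_\tau J_t)\delta_t+(\sigma J_t)\delta_t-\eta\,\sigma F_t+\zeta_t,\qquad\|\zeta_t\|\le\tfrac\beta2\|\delta_t\|^2.$$
Take the inner product with $v_{t+1}$, telescope over $t$, and expand $R$ at $\theta_T$:

$$\operatorname{err}_a\le|\sigma\varphi_a|+\sum_t\|\sigma(J_t^\top v_{t+1})\|\,\|\delta_t\|+\frac\beta2\sum_t\rho^{T-1-t}\|\delta_t\|^2+\frac\beta2\|\delta_T\|^2.\tag{7}$$

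Only the vectors $J_t^\top v_{t+1}$ need to be matched, rather than the full Jacobians. This keeps the bound free of the dimension.

**Step E.4 The remainder.** Let $\omega_t=\rho^{(T-1-t)/2}$, and set
$$X'_a=(\sqrt{\omega_t}\,F_t)_t,\qquad Y_a=(J_t^\top v_{t+1}/\sqrt{\omega_t})_t.$$
The recursion of Step E.2 gives $\|\delta_T\|\le\|\sigma X_a'\|$ and

$$\sum_t\omega_t\|\delta_t\|^2\le\eta\sum_u\omega_u\|\sigma F_u\|^2\sum_{l\ge1}\rho^{l/2-1}\le\frac2{\sqrt\rho}\|\sigma X_a'\|^2.$$

By Cauchy–Schwarz, Eq. (7) is at most $|\sigma\varphi_a|+C_{\rho,\beta}(\|\sigma X_a'\|^2+\|\sigma Y_a\|^2)$.

**Step E.5 Regularity of the features.** By Step E.1, $\|J_t^a-J_t^b\|\le3\beta d(a,b)$ and $\|v_T^a-v_T^b\|\le2\beta d(a,b)$. Backward induction gives
$$\|v_t^a-v_t^b\|\le\frac{3\beta}\rho(T-t+1)\rho^{T-t}d(a,b).$$
The series $\sum_l\rho^{l/2}$, $\sum_l(l+1)\rho^l$ and $\sum_l(l+1)^2\rho^{3l/2}$ converge. They show, respectively, that $X_a'$, $\varphi_a$ and $Y_a$ are bounded and Lipschitz in $a$, with constants depending only on $\rho$ and $\beta$. So $\Psi_a=(\varphi_a,X_a',Y_a)/C_{\rho,\beta}$ is the required feature family. ∎

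## F Proofs of the Coverage Laws

**Step F.1 Reduction to finite families.** Let $\mathcal A'\subseteq\mathcal A$ be a finite $\delta$-net. Measures on $\mathcal A'$ are measures on $\mathcal A$, and measures on $\mathcal A$ can be pushed to nearest net points. Either operation shifts radii by at most $\delta$, so
$$|\Lambda_{k,m}(\mathcal A)-\Lambda_{k,m}(\mathcal A')|\le\delta.$$
By Step E.1, a distilled set for $\mathcal A'$ serves $\mathcal A$ with additional error at most $4\delta$. The functions of Theorem 3.3 extend from $\mathcal A'$ to $\mathcal A$ by McShane's theorem. Taking $\delta$ to be a small multiple of $1/k$ reduces Theorems 4.1 and 4.2 to finite families.

**Step F.2 Proof of Theorem 4.1.** For the first bound, combine Proposition 3.4 with Theorem 3.2 at $m=k$.

The second bound is trivial for $k<32$, since the error is at most $2$ by Eq. (6). Otherwise use the weighted statement with $m=k/32$. The error is at most
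$$C_{\rho,\beta}\big(\Lambda_{k,m}+(k^{-1/2}+\Lambda_{k,m})^2\big)\le C_{\rho,\beta}\big(k^{-1}+\Lambda_{k/32}\big).\qquad∎$$

**Step F.3 Proof of Theorem 4.2.** Let $\Theta$ be the ball of radius $1/4$ and $\theta_0=0$. Take $u_a(z)$ with $\|u_a\|\le1$ and $\|u_a-u_b\|\le2d(a,b)$, and set
$$f_a(\theta;z)=\theta-u_a(z)/4.$$
This is gradient descent on $\frac12\|\theta-u_a(z)/4\|^2$. It has $D\Phi_a=\rho\,\mathrm{Id}$ and meets every condition on the dynamics. Its iterates satisfy
$$\theta_T^a(\mu)=\tfrac14(1-\rho^T)\,\mu u_a.$$
Choose $T$ with $\rho^T\le1/2$.

Let $\mathcal Z=\mathbb R$, let the real data be $1,\dots,2k$, and put $u_a(z)=\sum_i(1-2|z-i|)_+u_{a,i}$. Each synthetic point activates at most one summand. Hence $\mu_su_a=\sum_iw_iu_{a,i}$ with at most $k$ nonzero $w_i$. We use two choices of $u_{a,i}$.

- Take $u_{a,i}=h_i(a)$ from Theorem 3.3 and $R(\theta)=\theta$. This smooth instance forces error at least $c\Lambda_{k,1280k}$.
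- Take $u_{a,i}=e_i\in\mathbb R^{2k}$, and let $\theta^*$ be the real-data endpoint. At least $k$ coordinates are missed, so $\|\delta_T\|\ge1/(16\sqrt k)$. The risk $\|\theta-\theta^*\|$ gives error at least $c/\sqrt k$. The smooth risk $\frac12\|\theta-\theta^*\|^2$ gives error at least $c/k$.

The first inequality of the theorem now follows from Eq. (1). The second follows from $\Lambda_{k,1280k}\ge\Lambda_{1280k}$. ∎

*Remark.* The hard instances can also be made to have Luo and Xu's mean-update distance $d_{\mathcal A}(a,a')=\sup_\theta\|\mu_\tau(f_a-f_{a'})\|$ comparable to $d$. For finite $\mathcal A$, append coordinates $y\in\mathbb R^{\mathcal A}$ with $\|y\|\le1/2$, which the risk ignores. Give them the data-independent update $y+\rho\sum_bd(a,b)(y_b-0.4)_+^2e_b$. At most one summand is nonzero, and the assumptions still hold. Evaluating at $y=e_a/2$ gives $\rho d/100\le d_{\mathcal A}\le2d$.

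**Step F.4 Proof of Corollary 5.1.** In the discrete metric, balls of radius below $1$ are singletons. Thus $\Lambda_{k,m}=\psi_k(m/M)$, which gives the formula for $\mathcal E_k$.

*Equal weights, upper bound.* If $M\le k$, use Proposition 3.4 and Theorem 3.2 with $m=M$. Then $\Lambda_{k,M}=0$, and the smooth error is $O(\sqrt M/k)$. If $M>k$, use the first part of Theorem 4.1.

*Equal weights, lower bound.* Step F.3 covers the cases $M\ge3000k$ and $\min\{M,k\}=1$. Otherwise let $N\ge2$ be the largest power of two not exceeding $\min\{M,k\}$. Take $\mathcal Z=\{1,\dots,N\}$ and $2k$ real examples, with each symbol appearing an odd number of times. Every equally weighted $\mu_s$ then has $|\sigma(\{i\})|\ge1/(2k)$ for all $i$.

Use the dynamics of Step F.3 with $R(\theta)=\theta$. Let $N$ of the functions $u_a$ be the rows of a Hadamard matrix, and let the others vanish. Orthogonality gives $\max_a|\sigma u_a|\ge\sqrt N/(2k)$, which is the required order.

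*Sample sizes.* Error at most $\epsilon\le c$ forces $\log_+(M/(1280k))\le C\epsilon^2k$, and hence $1+M\epsilon^2\le e^{C\epsilon^2k}$. It also forces $k\ge c\epsilon^{-2}$ in general, and $k\ge c\epsilon^{-1}$ in the smooth case.

Conversely, let $k$ be a large multiple of the stated size. If $M\epsilon^2\le1$, then $k\ge32M$ and $\Lambda_{k/32}=0$. Otherwise $32M/k\le M\epsilon^2$, so $\Lambda_{k/32}$ is at most a small multiple of $\epsilon$. Theorem 4.1 applies in both cases. ∎

**Step F.5 Proof of Corollary 5.2.** Let $k\ge1$ be real. A ball of radius $r\le1$ in the box has volume between $r^q$ and $(2r)^q$. Taking $\pi$ to be $k$ times Lebesgue measure gives
$$\Lambda_k\le k^{-1/q}\int_0^1\min\Big\{1,\sqrt{q\log(1/s)/k}\Big\}\,ds\le b_k.$$

Conversely, put $r=k^{-1/q}/(2e)$, and let $\pi$ have mass at most $k$. Averaging over $a$ shows that some ball has $\pi(B(a,r))\le k(2r)^q=e^{-q}$. Hence $\Lambda_k\ge r\psi_k(e^{-q})=b_k/(2e)$.

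Changing $k$ by a constant factor changes $b_k$ by at most a constant factor. Corollary 4.3 therefore gives the claim for $k\ge32$. For $k<32$, both sides have constant order. ∎
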